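# DFD-BETEL Can Require Exponentially Many Observations: A Sharp Threshold for Ising Models at Infinite Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

DFD-BETEL, introduced by Wang, Pati and Bhattacharya, uses the gradient of the discrete Fisher divergence as the moment function of an exponentially tilted empirical likelihood. Its posterior satisfies a Bernstein–von Mises theorem in fixed dimension. We show that this guarantee can fail with only polylogarithmically many parameters. We consider Ising models with one coupling per edge, true parameter zero, and a regular product prior. The number of edges is at most a small power of the sample size $n$. Let $a_\star=\frac34\log3-\log2$. If the maximum degree is at most $(1-\varepsilon)\log n/a_\star$, the posterior is asymptotically Gaussian and calibrated. On complete graphs and triangle-free regular graphs of degree at least $(1+\varepsilon)\log n/a_\star$, it is inconsistent. The failure occurs even though the model is correctly specified and the population loss is strongly convex. Its cause is a wide region of parameters in which a single observation cancels the moments of all the others. In the same setting, pseudolikelihood moments give a calibrated posterior without any degree threshold.

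## 1 Introduction

Ratios of probabilities at neighboring states do not involve the normalizing constant, which makes them a natural basis for inference on large discrete spaces. Matsubara et al. (2024) turned these ratios into a loss, the *discrete Fisher divergence* (DFD). Wang, Pati and Bhattacharya (2026) combined its gradient with exponentially tilted empirical likelihood (ETEL). They proved that the resulting *DFD-BETEL* posterior is calibrated in fixed dimension without a learning rate, and they proposed high-dimensional models as a direction for future work.

**Related literature.** Bayesian ETEL is due to Schennach (2005), and its fixed-dimensional Bernstein–von Mises (BvM) theory to Chib et al. (2018). Related moment-based posteriors satisfy BvM theorems in growing dimension (Li and Jiang, 2016; Chang et al., 2024). The closest negative result is that of Tang and Yang (2022). They show that when the population loss has several isolated stationary points, the ETEL posterior approaches a Gaussian mixture over them. They also illustrate that a sample loss can have stationary points that the population loss lacks.

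Losses based on density ratios can be unbounded below in finite samples (Kato and Teshima, 2021; Banzato et al., 2025). For logistic regression, existence of the estimator has a threshold at a sample size linear in the dimension (Cover, 1965; Candès and Sur, 2020). Exponential thresholds arise for random polytopes in the cube (Dyer et al., 1992), and we borrow a tilting argument from that subject. Koehler et al. (2023) trace the inefficiency of score matching to poor isoperimetry. These results leave open how large a model DFD-BETEL can handle when the population loss is strongly convex and the true distribution is a product measure.

**Contributions.** We answer this question for Ising models with edge-specific couplings and true parameter zero, under a regular product prior and with at most $n^c$ edges. On complete graphs and triangle-free regular graphs of degree $d$, the posterior changes from inconsistent to Gaussian and calibrated at

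$$n=\left(3^{3/4}/2\right)^{(1+o(1))d}.$$

For the complete graph, this corresponds to about $29.2(\log n)^2$ parameters. The positive half holds on all graphs in this size range. It proves the required global control of the ETEL function, which Wang et al. (2026) assume. We also show that pseudolikelihood moments remove the threshold.

## 2 Methodology

**Problem Formulation.** Let $G=G_n$ be a simple graph with $m$ vertices, $p$ edges and maximum degree $d$. The working model is

$$P_\theta(x)\propto\exp\{\theta^\top T(x)\},\qquad T(x)=(x_jx_k)_{jk\in E(G)},\qquad x\in\{-1,1\}^m .$$

Let $z_j(x)\in\mathbb R^p$ agree with $T(x)$ on the edges at vertex $j$ and vanish elsewhere. Define $\theta_{(j)}$ from $\theta$ in the same way. Then $\sum_jz_j=2T$ and $\sum_j\|\theta_{(j)}\|^2=2\|\theta\|^2$. We write $\mathbb P_n$ for the average over the observations $x_1,\dots,x_n$.

**Discrete Fisher Divergence.** Put $u_j=\theta^\top z_j(x)$. Flipping spin $j$ multiplies $P_\theta(x)$ by $e^{-2u_j}$. For a binary coordinate, both the predecessor and the successor are obtained by this flip. The sample DFD loss and its moment function are therefore

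$$\widehat J(\theta)=\mathbb P_n\sum_{j=1}^m f(u_j),\qquad g(x,\theta)=\sum_{j=1}^m f'(u_j)z_j(x),\qquad f(u)=e^{-4u}-2e^{2u}. \tag{1}$$

### 2.1 DFD-BETEL

Write $g_i=g(x_i,\theta)$. Call $\theta$ *feasible* if zero is interior to the convex hull of $g_1,\dots,g_n$. For feasible $\theta$, let $t=t(\theta)$ minimize $\sum_it_i\log t_i$ subject to

$$t_i\ge0,\qquad \sum_it_i=n,\qquad \sum_it_ig_i=0 .$$

The solution has the form $t_i\propto\exp(\lambda^\top g_i)$ (Schennach, 2005). Set $R(\theta)=\prod_it_i$ at feasible points and $R(\theta)=0$ elsewhere. This is $n^n$ times the ETEL function, and $0\le R\le1$. The DFD-BETEL posterior $\Pi_n$ has density proportional to $R(\theta)\pi(\theta)$, where $\pi$ is the prior density.

## 3 Theoretical Properties

Define

$$a_\star=\max_{y\ge0}\{y/2-\log\cosh y\}=\tfrac34\log3-\log2\approx0.1308 .$$

We abbreviate "with probability tending to one" to w.h.p. and impose two assumptions.

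**Assumption 1 (Data and dimension).** The observations are i.i.d. from $P_0$, the uniform distribution on $\{-1,1\}^m$. The graph has no isolated vertices, and $p\le n^c$ for a constant $c>0$ specified in each result.

**Assumption 2 (Prior).** The couplings are a priori independent with a common bounded density. This density does not depend on $n$ and is positive and Lipschitz on $[-1/7,1/7]$.

Assumption 2 covers Gaussian priors and the uniform prior on $[-1,1]^p$. Under Assumption 1, the nonzero entries of each $z_j$ are independent signs. Hence the population loss satisfies

$$J(\theta)=\sum_j\mathbb E(\cosh4u_j-2\cosh2u_j),\qquad \nabla^2J(\theta)\succeq16I\quad\text{for all }\theta .$$

At zero, $\Gamma=\mathbb E\nabla g=16I$ and $\Delta=\mathbb Egg^\top=256I$. The sandwich covariance $\Gamma^{-1}\Delta\Gamma^{-1}=I$ equals the inverse Fisher information. Thus the population moment equation has a unique root, and DFD is fully efficient on every fixed graph.

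**Theorem 1 (Sharp threshold for DFD-BETEL).** *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ such that the following hold under Assumptions 1 and 2.*

*(a) Suppose $d\le(1-\varepsilon)\log n/a_\star$. Then w.h.p. $\widehat J$ has a unique stationary point $\widehat\theta_n\in\mathbb R^p$, which is its global minimizer, and*

$$\big\|\Pi_n-N(\widehat\theta_n,n^{-1}I)\big\|_{\rm TV}\overset{p}{\longrightarrow}0 .$$

*Moreover, $\sqrt n\,\widehat\theta_{n,e}\overset d\longrightarrow N(0,1)$ along every deterministic sequence of edges $e$.*

*(b) Suppose $G$ is complete, or is regular and triangle-free, and $d\ge(1+\varepsilon)\log n/a_\star$. Then w.h.p. the posterior is well defined and*

$$\Pi_n\big(\|\theta\|^2\le10^{-6}m\log n\big)\le n^{-p/10},\qquad \sup_{\mu\in\mathbb R^p}\Pi_n\big(\|\theta-\mu\|\le n^{-1/4}\big)\le n^{-p/10}.$$

Part (a) implies that equal-tailed credible intervals for individual couplings have asymptotically nominal coverage. In part (b), a credible set of any fixed positive level either misses the truth or has diverging diameter. The posterior also tends to total variation distance one from $N(\mu,n^{-1}I)$, uniformly in $\mu$, so recentering cannot restore the BvM conclusion.

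To see where $a_\star$ comes from, consider $\theta=(y/4)T(x_1)$. These are the couplings that store $x_1$ in a Hopfield network (Hopfield, 1982). At this point the other observations have expected total moment about $8n\tanh(y)\cosh^d(y)\,T(x_1)$. The first observation has moment about $-8e^{yd/2}T(x_1)$. It can cancel all the others once $d(y/2-\log\cosh y)>\log n$, and ETEL can reduce its weight to the required level at only logarithmic cost. The other moments are so heavy-tailed that the likelihood remains large on a cube much wider than $n^{-1/2}$. This region outweighs the true mode by volume.

**Comparison with Pseudolikelihood and DFD-Bayes.** The pseudolikelihood of Besag (1975) corresponds to $f(u)=\log(1+e^{-2u})$ in (1). It uses the same probability ratios as DFD and has the same sandwich covariance at zero.

**Proposition 1 (Pseudolikelihood moments).** *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2 with this choice of $f$, the conclusions of Theorem 1(a) hold without any further restriction on $d$.*

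DFD-Bayes (Matsubara et al., 2024) has density proportional to $\pi(\theta)\exp\{-\eta n\widehat J(\theta)\}$. Changing the learning rate $\eta$ does not avoid an exponential sample size. The next result also allows nonzero couplings and misspecification.

**Proposition 2 (Unbounded sample loss).** *Let $d\ge3$. Suppose the data are i.i.d. from a law under which the conditional mean of each spin, given the others, is at most $\mu_0<1/2$ in absolute value. Put*

$$D=\mathrm{KL}\{\mathrm{Bernoulli}(3/4)\,\|\,\mathrm{Bernoulli}((1+\mu_0)/2)\}.$$

*With probability at least $1-ne^{-dD}$, the DFD loss is unbounded below on $\mathbb R^p$, and DFD-Bayes is improper for every nondegenerate Gaussian prior and every $\eta>0$.*

For uniform data, $D=a_\star$, and Theorem 1(a) shows that this exponent is sharp. For example, take 100 fully connected spins and 4,000 uniform observations. The unconstrained DFD estimator then fails to exist with probability above $0.99$.

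## 4 Conclusion

Correct specification, strong convexity of the population loss and full local efficiency do not suffice to extend the BvM theorem for DFD-BETEL beyond logarithmic degree. In our example, a convex loss built from the same ratios removes the obstruction.

Theorem 1 is asymptotic, and we have not optimized $c(\varepsilon)$. It does not cover models with a few tied parameters, such as those in the lattice experiments of Wang et al. (2026). The threshold at nonzero couplings remains open, as does the extension of part (b) to arbitrary graphs.

# Supplementary Materials

## A Theoretical Results and Proofs

In Sections A.1–A.5, $n$ is sufficiently large. The symbol $K$ denotes a factor $(p\log n)^C$. The symbol $o_*$ denotes a scalar, vector or matrix of norm at most $Kn^{-b}$. The constants $C,b>0$ depend only on $\varepsilon$ and may change between occurrences, so $K\,o_*=o_*$. Only finitely many such bounds occur. We choose $c$ last, small enough that every $o_*$ tends to zero when $p\le n^c$.

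### A.1 The ETEL Weights

**Lemma A.1.** *(i) If $R(\theta)\ge n^{-p}$, then*

$$\sum_i(\sqrt{t_i}-1)^2\le p\log n. \tag{2}$$

*Any nonnegative weights that sum to $n$ and satisfy (2) also satisfy $\sum_i|t_i-1|\le2\sqrt{np\log n}$.*

*(ii) Suppose the $g_i$ span $\mathbb R^p$ and there are $s_i>0$ with*

$$\sum_is_i=n,\qquad \sum_is_ig_i=0,\qquad \sum_i(s_i-1)^2\le2,\qquad s_i\ge\tfrac12\ \ (i\ge2).$$

*Then $\theta$ is feasible, $\sum_i(t_i-1)^2\le16$, and $R(\theta)\ge e^{-15}t_1$.*

*Proof.* (i) We have $-\log R=\sum_i(t_i-1-\log t_i)$ and $t-1-\log t\ge(\sqrt t-1)^2$. The second assertion follows from Cauchy–Schwarz.

(ii) Zero is a strictly positive combination of spanning vectors, so $\theta$ is feasible. Put $\rho(t)=t\log t-t+1$, which satisfies $0\le\rho(t)\le(t-1)^2$. Optimality gives $\sum_i\rho(t_i)\le\sum_i\rho(s_i)\le2$. Hence each $t_i\le4$. Since $\rho(t)\ge(t-1)^2/8$ on $[0,4]$, we obtain $\sum_i(t_i-1)^2\le16$.

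Because $\log t_i$ is affine in $g_i$, we have $\sum_is_i\log t_i=\sum_it_i\log t_i\ge0$. This is the Pythagorean identity of Csiszár (1975). Therefore

$$\sum_is_i(t_i-1-\log t_i)\le\sum_i(s_i-1)(t_i-1)\le6 .$$

Every term on the left is nonnegative, so $-\log R\le12+(t_1-1-\log t_1)\le15-\log t_1$. ∎

### A.2 Localization Below the Threshold

The following bound uses exponential tilting, as in Dyer et al. (1992).

**Lemma A.2.** *If $z$ consists of $k\le d$ independent uniform signs, then for every $w\in\mathbb R^k$,*

$$\Pr\big(w^\top z\ge\|w\|_1/2\big)\ge q_\star:=\tfrac1{18}e^{-a_\star d-3\sqrt d}.$$

*Proof.* By symmetry, assume $w\ge0$ and $w\ne0$. Let $Q$ make the signs independent with mean $1/2$, and put $Y=w^\top z-\|w\|_1/2$. Each centered sign has kurtosis $7/3$, so $\mathbb E_QY^4\le3(\mathbb E_QY^2)^2$. Cauchy–Schwarz and Hölder give

$$Q(Y\ge0)\ge\frac{(\mathbb E_Q|Y|)^2}{4\mathbb E_QY^2}\ge\frac{(\mathbb E_QY^2)^2}{4\mathbb E_QY^4}\ge\frac1{12}.$$

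Under $Q$, the log-likelihood ratio against the uniform law has mean $ka_\star$ and variance at most $k/4$. It exceeds $a_\star d+3\sqrt d$ with probability at most $1/36$. Changing measure on the remaining part of $\{Y\ge0\}$ proves the claim. ∎

**Lemma A.3.** *In the setting of Theorem 1(a), there is a deterministic $r_n=o_*$, with $r_n\ge n^{-1/4}$, such that w.h.p.*

$$\sum_it_i\,\theta^\top g(x_i,\theta)>0\qquad\text{whenever }\|\theta\|\ge r_n, \tag{3}$$

*simultaneously for all nonnegative weights that sum to $n$ and satisfy (2).*

*Proof.* Halfspaces cut out at most $2^{(d+1)^2}$ subsets of a cube of dimension at most $d$ (Cover, 1965). A binomial proportion $\widehat q$ with mean $q$ satisfies $\Pr(|\sqrt{\widehat q}-\sqrt q|\ge s)\le2e^{-ns^2}$, by Chernoff's bound.

Let $Q$ put mass $t_i/n$ on $x_i$. By (2) and the triangle inequality, the square roots of the $Q$-probability and the empirical probability of any event differ by at most $\sqrt{p\log n/n}$. A union bound now gives, w.h.p.,

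$$\big|\sqrt{Q(z_j\in\mathcal H)}-\sqrt{P_0(z_j\in\mathcal H)}\big|\le\delta:=Kn^{-1/2} \tag{4}$$

for all vertices $j$, halfspaces $\mathcal H$ and admissible weights. Since $q_\star\ge n^{-1+\varepsilon/2}$, the ratio $\nu=\delta/\sqrt{q_\star}$ is $o_*$. We may assume $\nu\le1/100$.

Fix $j$ and $\theta$. Write $u=u_j$, $\ell=\|\theta_{(j)}\|_1$, $\sigma=\|\theta_{(j)}\|$ and $q(v)=P_0(u\ge v)=P_0(u\le-v)$. For $v\ge0$, the function $uf'(u)$ equals $-\psi(v)$ at $u=v$ and $\psi(v)+\chi(v)$ at $u=-v$, where

$$\psi(v)=4v(e^{2v}+e^{-4v}),\qquad \chi(v)=8v(\sinh4v-\sinh2v).$$

Since $|u|\le\ell$,

$$\mathbb E_Q[uf'(u)]=\int_0^\ell\chi'(v)Q(u\le-v)\,dv+\int_0^\ell\psi'(v)\{Q(u\le-v)-Q(u\ge v)\}\,dv .$$

Lemma A.2 gives $\delta\le\nu\sqrt{q(v/2)}$ for $v\le\ell$. Hence (4) implies

$$Q(u\le-v)\ge(1-\nu)^2q(v)\qquad(0<v\le\ell/2),$$

$$|Q(u\le-v)-Q(u\ge v)|\le4\delta\big(\sqrt{q(v)}+\delta\big)\le5\nu\,q(v/2)\qquad(0<v\le\ell).$$

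Differentiation gives $\chi'(v)\ge8ve^{4v}$ and $|\psi'(2v)|\le8+32ve^{4v}$. Restrict the first integral to $[0,\ell/2]$ and substitute $2v$ for $v$ in the second. This yields

$$\begin{aligned}\mathbb E_Q[uf'(u)]&\ge\int_0^{\ell/2}\big\{8(1-\nu)^2ve^{4v}-10\nu(8+32ve^{4v})\big\}q(v)\,dv\\&\ge\int_0^{\ell/2}(4v-80\nu)q(v)\,dv\\&\ge\mathbb E\min(|u|,\ell/2)^2-40\nu\,\mathbb E|u|\ \ge\ \sigma^2/4-40\nu\sigma .\end{aligned}$$

Summing over $j$ gives $\mathbb E_Q[\theta^\top g]\ge\|\theta\|^2/2-40\nu\sqrt{2m}\,\|\theta\|$. Since $m\le2p$, we may take $r_n=\max(120\nu\sqrt m,n^{-1/4})$. ∎

### A.3 Proofs of Theorem 1(a) and Proposition 1

Put $\beta=16$ for DFD and $\beta=2$ for pseudolikelihood. In both cases $g(x,0)=-\beta T(x)$ and $\mathbb E\nabla g(x,0)=\beta I$. Write $\bar g=\mathbb P_ng$.

On any ball of radius $o_*$ about zero, $g$ and its first two derivatives are bounded by $K$. Hoeffding's inequality at zero therefore gives, w.h.p. and uniformly on that ball,

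$$\|\bar g(0)\|\le Kn^{-1/2},\qquad \nabla\bar g=\beta I+o_*,\qquad \mathbb P_ngg^\top=\beta^2I+o_* . \tag{5}$$

For DFD, (3) holds by Lemma A.3. For pseudolikelihood, convexity and (5) give $\theta^\top\bar g(\theta)/\|\theta\|\ge n^{-1/4}$ whenever $\|\theta\|\ge n^{-1/4}$. In this case $\|g\|\le4\sqrt p$ everywhere, so admissible reweighting changes $\bar g$ by at most $Kn^{-1/2}$. Thus (3) holds with $r_n=n^{-1/4}$. The rest of the proof applies to both losses.

By (3) with unit weights, $\widehat J$ increases strictly along rays outside the ball of radius $r_n$. By (5), it is strictly convex inside. It therefore has a unique stationary point $\widehat\theta_n$, which is its global minimizer. Inside the ball,

$$\bar g(\theta)=(\beta I+o_*)(\theta-\widehat\theta_n). \tag{6}$$

Taking $\theta=0$ gives $\sqrt n\,\widehat\theta_n=\sqrt n\,\mathbb P_nT+o_*$. This proves the coordinatewise central limit theorem.

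If $R(\theta)\ge n^{-p}$, then Lemma A.1(i) and (3) force $\|\theta\|<r_n$. The same lemma then gives $\|\bar g(\theta)\|\le Kn^{-1/2}$. By (6), all such $\theta$ lie in

$$\mathcal B=\{\theta:\|\theta-\widehat\theta_n\|\le K_1n^{-1/2}\},$$

where $K_1\ge p\log n$ is a fixed factor of type $K$.

For $\theta\in\mathcal B$, the function $\lambda\mapsto\mathbb P_ne^{\lambda^\top g}$ has gradient $\bar g$ at zero and Hessian $\beta^2I+o_*$ on $\|\lambda\|\le n^{-1/4}$. It thus has a critical point $\widehat\lambda=-(\beta^{-2}I+o_*)\bar g$. The associated weights are positive and the $g_i$ span $\mathbb R^p$, so $\theta$ is feasible. Since $\|\widehat\lambda\|\le Kn^{-1/2}$, Taylor expansion and (6) give, uniformly on $\mathcal B$,

$$\log R(\theta)=-n\log\mathbb P_ne^{\widehat\lambda^\top(g-\bar g)}=-\tfrac n2\|\theta-\widehat\theta_n\|^2+o_* .$$

Assumption 2 gives $\pi(\theta)/\pi(0)=1+o_*$ on $\mathcal B$. The $N(\widehat\theta_n,n^{-1}I)$ probability of $\mathcal B^c$ is at most $p/K_1^2\to0$. Finally, $\int_{\mathcal B^c}R\pi\le n^{-p}=o\{\pi(0)n^{-p/2}\}$. Normalizing proves convergence in total variation. ∎

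### A.4 A Wide Region of Large Likelihood

**Lemma A.4.** *In the setting of Theorem 1(b), w.h.p. $\int R\pi\ge n^{-p/10}$.*

*Proof.* Multiply every observation coordinatewise by $x_1$, and multiply $\theta$ coordinatewise by $T(x_1)$. This preserves $R$, volume and the box $[-1/7,1/7]^p$. We use the prior only through its lower bound on that box. We may therefore assume that $x_1=\mathbf 1$ and that $x_2,\dots,x_n$ are independent and uniform.

*Step 1: Choice of the center.* Put

$$\Lambda(y)=\log\cosh y,\qquad \tau=\tanh y,\qquad \mathcal I(y)=y\tau-\Lambda(y).$$

On $[0,\frac12\log3]$, both $\Lambda$ and $\mathcal I$ lie between $3y^2/8$ and $y^2/2$, and $\mathcal I$ increases from $0$ to $a_\star$. Let $\tau_\varepsilon<1/2$ be the value of $\tau$ at which $\mathcal I=a_\star/(1+\varepsilon)$. Fix $\kappa\in(0,1/40]$ with $(1-2\kappa)(2-2\tau_\varepsilon)\ge1$. Consider the values of $y>0$ satisfying

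$$(1-2\kappa)\log n\le d\,\mathcal I(y)\le(1-\kappa)\log n . \tag{7}$$

They have $\tau\le\tau_\varepsilon$. Since $y\ge2\mathcal I$, they also satisfy $y/2-\Lambda=\mathcal I+y(1/2-\tau)\ge(2-2\tau)\mathcal I$. With $A=\cosh^dy$, it follows that

$$\log n\le dy^2\le3\log n,\qquad A\ge n^{3/8},\qquad e^{yd/2}\ge nA . \tag{8}$$

Let $Z_j=\mathbf 1^\top z_j$, and let $\mathbb E_j$ denote expectation under the law with density $e^{-yZ_j}/A$ relative to $P_0$. Under this law, the nonzero entries of $z_j$ are independent with mean $-\tau$. If $B$ is the unsigned vertex–edge incidence matrix, then

$$\sum_j\mathbb E_jz_jz_j^\top=2(1-\tau^2)I+\tau^2B^\top B . \tag{9}$$

Define

$$H=32(1-\tau^2)I+(16\tau^2-8\tau)B^\top B,\qquad M=\sum_j\mathbb E_jz_jT^\top .$$

We claim that $y$ can be chosen deterministically in (7) so that

$$\|H^{-1}\|+\|M^{-1}\|\le K. \tag{10}$$

In a triangle-free graph, every edge not at $j$ has an endpoint outside the closed neighborhood of $j$. That spin is uniform and independent of the others under $\mathbb E_j$. Hence $M$ equals the matrix in (9).

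In a complete graph, each entry of $z_jT^\top$ is zero or a product of at most three entries of $z_j$. By symmetry, $M_{ee'}$ depends only on $|e\cap e'|$. Hence $M$ is a combination of the commuting symmetric matrices $I$, $B^\top B$ and $\mathbf 1\mathbf 1^\top$, with coefficients that are polynomials in $\tau$ of degree at most three.

In both cases, the eigenvalues of the symmetric matrices $H$ and $M$ are $2p$ polynomials in $\tau$ of degree at most three. Their constant terms are $32$ or $2$. The derivative of $\mathcal I$ with respect to $\tau$ is $y\le1$, so (7) permits an interval of $\tau$ of length at least $\kappa\log n/d\ge1/K$. Choose $\tau$ in this interval at distance at least $1/K$ from all complex roots $\zeta$ of these polynomials. There are at most $6p$ such roots. Factoring each polynomial and using $|1-\tau/\zeta|\ge\frac12\min(1,|\tau-\zeta|)$ proves (10).

Set $\theta^\circ=(y/4)\mathbf 1$, and note that $y/4<(\log3)/8<1/7$.

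*Step 2: The other observations.* Define

$$h_i(\theta)=\frac{g(x_i,\theta)}{nA},\qquad w_i=\frac{\max_je^{y|Z_j(x_i)|}}{nA}.$$

For $\|\theta-\theta^\circ\|\le1/p$, the function $h_i$ and its first two derivatives are bounded by $Kw_i$. For $s>0$ we have $\mathbb E\max_je^{sy|Z_j|}\le2me^{d\Lambda(sy)}$. Also, $\Lambda''\le1$ gives

$$\Lambda(sy)\le s\Lambda(y)+(s-1)\mathcal I(y)+(s-1)^2y^2/2 .$$

Put $\alpha=\kappa/3$ and take $s=1+\alpha$, $1$ and $1-\alpha$. By (7), (8) and Markov's inequality, w.h.p.

$$\sum_{i\ge2}w_i^{1+\alpha}\le Kn^{-\alpha\kappa/2},\qquad \sum_{i\ge2}w_i\le K,\qquad \sum_{i\ge2}w_i^{1-\alpha}\le Kn^{5\alpha\kappa/2}. \tag{11}$$

The same bounds hold in expectation.

For independent centered variables and $1\le s\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum_iY_i|^s\le2\sum_i\mathbb E|Y_i|^s$. Apply this entrywise with $s=1+\alpha$ and take a union bound. The following three sums are then w.h.p. within $o_*$ of their expectations at $\theta^\circ$, which gives

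$$\begin{aligned}\sum_{i\ge2}h_i&=8\tau\mathbf 1+o_*,\\ \sum_{i\ge2}\nabla h_i&=32(1-\tau^2)I+16\tau^2B^\top B+o_*,\\ \sum_{i\ge2}h_iT(x_i)^\top&=-4M+o_* .\end{aligned} \tag{12}$$

The main terms come from $e^{-4u_j}=e^{-yZ_j}$. The terms involving $e^{2u_j}$ contribute $o_*$ to the expectations, because $\cosh^d(y/2)\le A^{1/2}$. By the middle bound in (11), the relations (12) hold uniformly within distance $o_*$ of $\theta^\circ$.

*Step 3: Cancellation by the first observation.* Put $s_1=\tau nAe^{-yd/2}$, which lies in $(0,1/2)$ by (8). Since $u_j(x_1,\theta^\circ)=yd/4$ for every $j$,

$$s_1h_1(\theta^\circ)=-8\tau\mathbf 1+o_*,\qquad s_1\nabla h_1(\theta^\circ)=-8\tau B^\top B+o_* .$$

Hence $\Phi=s_1h_1+\sum_{i\ge2}h_i$ satisfies $\Phi(\theta^\circ)=o_*$ and $\nabla\Phi(\theta^\circ)=H+o_*$. Its first two derivatives are bounded by $K$ on $\|\theta-\theta^\circ\|\le1/p$.

By (10), the map $\theta\mapsto\theta-H^{-1}\Phi(\theta)$ is a $\frac12$-contraction of the ball of radius $2\|H^{-1}\Phi(\theta^\circ)\|=o_*$ about $\theta^\circ$. Thus $\Phi(\widetilde\theta)=0$ for some $\widetilde\theta=\theta^\circ+o_*$. The cube

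$$\mathcal Q=\widetilde\theta+[-n^{-3\kappa},n^{-3\kappa}]^p$$

lies in $[-1/7,1/7]^p$, and $\|\Phi\|\le Kn^{-3\kappa}$ on $\mathcal Q$.

*Step 4: Feasible weights throughout the cube.* Fix $\theta\in\mathcal Q$. For every unit vector $v$, (10)–(12) give

$$\frac1K\le\sum_{i\ge2}|v^\top h_i|\le K\max_{i\ge2}|v^\top h_i|^\alpha\sum_{i\ge2}w_i^{1-\alpha}\le Kn^{5\alpha\kappa/2}\max_{i\ge2}|v^\top h_i|^\alpha .$$

The matrix with columns $h_2,\dots,h_n$ therefore has rank $p$ and smallest singular value at least $n^{-5\kappa/2}/K$. Consequently, $\sum_{i\ge2}\xi_ih_i=-\Phi(\theta)$ has a solution with $\|\xi\|\le Kn^{-\kappa/2}=o_*$.

The positive weights $(s_1,1+\xi_2,\dots,1+\xi_n)$ satisfy the moment equation. Their sum differs from $n$ by at most $1+\sqrt n\|\xi\|$. Rescaling them to sum to $n$ thus changes the weight vector by $o(1)$ in Euclidean norm, and Lemma A.1(ii) applies.

For the ETEL weights $t$, that lemma and (11)–(12) give

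$$t_1\|h_1\|=\Big\|\sum_{i\ge2}t_ih_i\Big\|\ge\Big\|\sum_{i\ge2}h_i\Big\|-4\Big(\sum_{i\ge2}\|h_i\|^2\Big)^{1/2}\ge8\tau\sqrt p-o_*\ge1 .$$

The last inequality uses $\tau\ge3y/4$, $p\ge d$ and (8). Since $\|h_1\|\le Ke^{yd/2}\le Ke^p$, we conclude that $R\ge e^{-p}/K$ on $\mathcal Q$.

Let $\pi_->0$ be the minimum of the coordinate prior density on $[-1/7,1/7]$. Then

$$\int R\pi\ge(2\pi_-n^{-3\kappa})^pe^{-p}/K\ge n^{-4\kappa p}\ge n^{-p/10}.\qquad∎$$

### A.5 Proof of Theorem 1(b)

Put $\gamma=10^{-6}$ and $\mathcal S=\{\theta:\|\theta\|^2\le\gamma m\log n\}$.

**Lemma A.5.** *In the setting of Theorem 1(b), w.h.p. $\int_{\mathcal S}R\pi\le n^{-p/5}$.*

*Proof.* Call a vertex *heavy* if $\|\theta_{(j)}\|^2>16\gamma\log n$, and *light* otherwise. For $\theta\in\mathcal S$, at most $m/8$ vertices are heavy. They meet at most $md/8=p/4$ edges.

Put $L=(\log n)/40$ and $N=\lceil d/\log n\rceil$. We first show that, w.h.p. and simultaneously for all $\theta$, every light vertex has fewer than $N$ observations with $|u_j|>L$. Otherwise, some signed sum of $N$ vectors $z_j(x_i)$ with distinct indices $i$ has squared norm exceeding

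$$\frac{N^2L^2}{16\gamma\log n}\ge16N^2\log n .$$

A sum $S$ of $N$ independent signs satisfies $\mathbb Ee^{S^2/(4N)}\le\sqrt2$. A union bound over vertices, indices and signs therefore bounds the probability of this event by

$$m(2n)^N2^{d/2}n^{-4N}\le m(2n^{-5/2})^N\longrightarrow0 .$$

Next let $\bar u$ be the projection of $u$ onto $[-L,L]$. Define $\widetilde g$ by replacing $f'(u)$ in (1) with $f'(\bar u)+8(u-\bar u)$, and put $F(\theta)=\mathbb E\widetilde g(x,\theta)$. Since $z_j$ is symmetric, only the odd part of this replacement contributes to $F$. That odd part has slope at least $8$. Hence

$$(\theta-\theta')^\top\{F(\theta)-F(\theta')\}\ge16\|\theta-\theta'\|^2 .$$

In particular, $F$ is injective with a $1$-Lipschitz inverse, so it does not decrease volume.

On $\mathcal S$, the norm and Lipschitz constant of $\widetilde g$ are at most $Kn^{1/10}$. Apply Hoeffding's inequality on a $1/n$-net with at most $(Kn)^p$ points. It gives $\sup_{\mathcal S}\|\mathbb P_n\widetilde g-F\|\le Kn^{-2/5}$ w.h.p. If $\theta\in\mathcal S$ and $R(\theta)\ge n^{-p}$, Lemma A.1(i) and $\sum_it_ig_i=0$ now yield

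$$\Big\|F(\theta)-\frac1n\sum_it_i(\widetilde g_i-g_i)\Big\|\le Kn^{-2/5}.$$

The sum is a linear combination of the vectors $z_j(x_i)$ for which $|u_j|>L$. It therefore lies in a subspace spanned by the coordinate vectors of the edges at heavy vertices, together with at most $d/\log n$ sample vectors at each light vertex. This subspace has dimension

$$k\le p/4+2p/\log n\le p/3.$$

As $\theta$ varies, at most $2^m(n+1)^{md/\log n}\le K^p$ such subspaces occur.

For each subspace, the points of norm at most $Kn^{1/10}$ within distance $Kn^{-2/5}$ of it have volume at most

$$K^pn^{k/10-2(p-k)/5}\le K^pn^{-7p/30}.$$

Thus $\mathcal S\cap\{R\ge n^{-p}\}$ has volume at most $K^pn^{-7p/30}$. Since $R\le1$ and the coordinate prior density is bounded,

$$\int_{\mathcal S}R\pi\le n^{-p}+K^pn^{-7p/30}\le n^{-p/5}.\qquad∎$$

*Proof of Theorem 1(b).* Lemma A.4 shows that the posterior is well defined w.h.p. Dividing the bound of Lemma A.5 by that of Lemma A.4 proves the first inequality. Every ball of radius $n^{-1/4}$ has volume at most $(2n^{-1/4})^p$, and hence prior mass at most $n^{-p/5}$. Since $R\le1$, Lemma A.4 also proves the second inequality. ∎

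### A.6 Proof of Proposition 2

Let $j$ have degree $d$. For $i\ge2$, condition on $x_1$ and on spin $j$ of $x_i$. Reveal the neighboring spins of $x_i$ one at a time. Each nonzero entry of $z_j(x_i)$ differs from the corresponding entry of $z_j(x_1)$ with conditional probability at most $(1+\mu_0)/2$. By Chernoff's bound, the probability that at least $3d/4$ entries differ is at most $e^{-dD}$. Thus, with probability at least $1-ne^{-dD}$,

$$z_j(x_1)^\top z_j(x_i)\ge-(d-1)/2\qquad\text{for every }i.$$

Fix such a sample, and take $\theta=sz_j(x_1)+v$ with $\|v\|\le1$ and $s\to\infty$. Then $u_j(x_1)=sd+O(1)$, and $u_j(x_i)\ge-s(d-1)/2-O(1)$ for every $i$. At any other vertex $k$, we have $|u_k|\le s+O(1)$. Since $d\ge3$, there are constants $C_1,C_2>0$, independent of $s$ and $v$, such that

$$n\widehat J(\theta)\le-C_1e^{2ds}+C_2e^{(2d-2)s}.$$

This tends to $-\infty$. A nondegenerate Gaussian prior gives the unit ball about $sz_j(x_1)$ mass at least $e^{-O(s^2)}$. Hence $\int\pi\,e^{-\eta n\widehat J}=\infty$ for every $\eta>0$. ∎
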